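# Uniqueness of the stable limit cycle for linear cascades under antithetic feedback with fast annihilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an antithetic integral controller loses stability, simulations show the loop settling into a single oscillation. For cascade plants, solutions are known to be bounded, and those that avoid the equilibrium approach some periodic orbit. It was not known how many such orbits there are, or whether they are stable. We answer both questions for the attracting orbits, for linear cascades of any length $n\ge2$, when the annihilation rate exceeds a threshold. The threshold is not explicit, but it depends only on the poles of the plant, and not on the loop gain. At every gain beyond the Hopf bifurcation, one exponentially stable periodic orbit attracts almost every solution. In the original four-dimensional model it is the only periodic orbit, and it attracts every solution outside a two-dimensional stable manifold. The key observation is that, in the limit of instantaneous annihilation, the adjoint equation along a cycle is solved by the cycle itself, run backward through the reversed cascade. An example shows that, without fast annihilation, a periodic orbit can coexist with a stable equilibrium.

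## 1 Introduction

We consider an antithetic integral controller, with states $z_1,z_2\ge0$, in closed loop with a positive linear plant:
$$
\dot z_1=\alpha_1-\alpha_2z_1z_2,\qquad \dot z_2=\alpha_3y-\alpha_4z_1z_2,\qquad \dot x=Ax+bz_1,\qquad y=c^\top x. \tag{1}
$$
Here $\alpha_i>0$, $A\in\mathbb R^{n\times n}$ is Hurwitz and Metzler, and $b,c\in\mathbb R^n_+$. Throughout, the plant has real poles and no zeros:
$$
c^\top(sI-A)^{-1}b=G\,P(s),\qquad P(s)=\prod_{j=1}^n\frac{\gamma_j}{s+\gamma_j},\qquad G,\gamma_j>0,\quad n\ge2. \tag{2}
$$
This covers cascades of first-order stages, and tridiagonal plants that are actuated at one end and measured at the other. At the unique equilibrium, $z_1^*=\alpha_1\alpha_4/(\alpha_2\alpha_3G)$ and $z_2^*=\alpha_3G/\alpha_4$. Apart from the poles, the dynamics depend on two numbers,
$$
\eta:=\alpha_4z_1^*\quad\text{(annihilation rate)},\qquad k:=\alpha_2z_2^*\quad\text{(loop gain)}. \tag{3}
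$$
Scaling $\alpha_2$ and $\alpha_4$ together changes only $\eta$. Scaling $\alpha_1$ and $\alpha_3$ together changes only $k$. Our main result describes the fate of almost every solution, for all large $\eta$ and all $k>0$.

Briat, Gupta and Khammash [1], who introduced the controller, observed oscillations numerically for $n=2$. Olsman et al. [2] computed the local stability boundary for fast annihilation. Olsman and Forni [3] drew attention to the lack of a global theory, and certified oscillations numerically in bounded regions for specific parameters. Margaliot, Wu and Sontag [4] proved a Poincaré–Bendixson property, and Katz, Giordano and Margaliot [5] identified sets of initial states whose solutions tend to periodic orbits. Wafi, de Oliveira and Sontag [6] then proved that all solutions of (1) are bounded, and listed convergence among the remaining questions. Jongeneel [7] showed that for $n=1$ the equilibrium is always globally asymptotically stable. None of these results limits the number of periodic orbits or establishes their stability. They leave open whether the amplitude and period of the oscillation depend on the initial state.

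Uniqueness theorems exist for some other feedback loops. They cover step nonlinearities [8], scalar delay equations under sublinearity conditions [9, 10], and Wright's equation, by a computer-assisted proof [11]. They do not apply to (1), where the nonlinearity is itself a differential equation. From the delay literature (see [11, 12]) we borrow the plan of first showing that all slowly oscillating orbits are nondegenerate, and then counting them. We also use the theory of Mallet-Paret and Smith [13].

The new work is the proof of nondegeneracy. As $\eta\to\infty$, the controller becomes an integrator followed by the rectifier $w\mapsto\max(w,0)$. Along a slowly oscillating cycle, the slope of the rectifier is the indicator function of one interval per period. It is therefore symmetric under a reflection of time, although the cycle is not. This symmetry gives the periodic adjoint solution explicitly, and reduces nondegeneracy to an inequality that follows from the order in which the stages peak. Two regimes are not captured by this limit and are treated separately: cycles that barely reach the corner of the rectifier, or miss it, and cycles at very large gain.

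Section 2 proves the main theorem, with four technical lemmas deferred to the appendix. Section 3 completes the picture in dimension four. Section 4 contains the example, and Section 5 lists open questions.

## 2 Main uniqueness result

Periodic orbits are nonconstant, $\oint$ is the integral over one period, and $D=d/dt$. A periodic orbit is *slow* if its trivial Floquet multiplier $1$ is one of its two multipliers of largest modulus. It is *linearly unstable* if it has a multiplier outside the unit circle. Define $\omega_0,k_0>0$ by
$$
\sum_{j=1}^n\varphi_j=\frac\pi2,\qquad \varphi_j:=\arctan\frac{\omega_0}{\gamma_j},\qquad k_0:=\frac{\omega_0}{|P(i\omega_0)|}.
$$

**Theorem 1.** *Assume (2), and let $\mathcal C=\mathbb R^{n+2}_+$. There is $\eta_0$, depending only on $\gamma_1,\dots,\gamma_n$, such that for every $\eta\ge\eta_0$ there is $k_H=k_H(\eta)>0$ with the following properties.*

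1. *If $k>k_H$, the equilibrium of (1) is unstable and there is exactly one slow periodic orbit $\Gamma\subset\mathcal C$. It is exponentially orbitally stable, and its basin is a relatively open subset of $\mathcal C$ whose complement has measure zero. Any other periodic orbit in $\mathcal C$ is linearly unstable.*
2. *If $0<k\le k_H$, there is no slow periodic orbit in $\mathcal C$, and almost every solution in $\mathcal C$ converges to the equilibrium.*

*Moreover, $k_H(\eta)\to k_0$ as $\eta\to\infty$.*

We first describe the shape of slow orbits. Proposition 1 then treats the rectifier limit. Propositions 2 and 3 show that slow orbits are hyperbolic, at bounded and at large gain respectively. Finally we count these orbits by continuation in $k$.

The letter $C$ denotes positive constants that may change from line to line. They depend on the poles and on any bounds explicitly fixed in the argument, but not on $\eta$, $k$ or the orbit.

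### 2.1 Normal form and slow orbits

By (2), the realization $(A,b,c)$ is minimal, and hence similar to a cascade. Put $z=z_1/z_1^*$, $\zeta=z_2/z_2^*$ and $w=z-k\zeta/\eta$, and scale the stages to equal $1$ at equilibrium. Then (1) becomes
$$
\dot w=k(1-y),\qquad \dot z=k+\eta z(w-z),\qquad \dot x_j=\gamma_j(x_{j-1}-x_j), \tag{4}
$$
where $x_0=z$ and $y=x_n$. We write $X=(w,z,x_1,\dots,x_n)$ and $u=z-1$. The equilibrium is $X^*=(1-k/\eta,1,\dots,1)$. The second equation of (4) can be written as
$$
w=z+\frac{\dot z-k}{\eta z},\qquad\text{equivalently}\qquad w-w^*=u+\frac{\dot z+ku}{\eta z}. \tag{5}
$$

Every solution starting in $\mathcal C$ is bounded [6, Theorem 1]. Since $\dot z=k(1-z\zeta)$, the bound on $\zeta$ gives $\liminf z>0$. Thus all $\omega$-limit sets are compact subsets of $\{z>0\}$, and we work in this half-space from now on. On a periodic orbit, $z$ and the $x_j$ are positive and have mean $1$. Also $w<z$, because $\dot\zeta=\eta(y-z\zeta)$ forces $\zeta>0$.

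The characteristic equation at $X^*$ is
$$
L_\eta(s):=s^2/\eta+(1+k/\eta)s+kP(s)=0. \tag{6}
$$
The limiting function $L(s)=s+k_0P(s)$ vanishes at $i\omega_0$, and
$$
\Lambda:=L'(i\omega_0)=1+\sum\sin^2\varphi_j+i\sum\sin\varphi_j\cos\varphi_j .
$$
Since $\sum\varphi_j=\pi/2$, we have $\sum\sin^2\varphi_j\le1\le\sum\sin\varphi_j$. Together with $k_0=\omega_0/\prod\cos\varphi_j$, this gives
$$
\operatorname{Re}\Lambda\le2,\qquad k_0\operatorname{Im}\Lambda\ge\omega_0. \tag{7}
$$

**Lemma 1.** *For large $\eta$ there is $k_H(\eta)$, tending to $k_0$, with the following properties. For $k<k_H$, all roots of (6) have negative real part. For $k>k_H$, at least two have positive real part. At $k=k_H$, one simple pair $\pm i\omega_H$ crosses the imaginary axis transversally, and the other roots have negative real part.*

System (4) is a monotone cyclic system with negative feedback. For $\xi=(\xi_w,\xi_0,\dots,\xi_n)$ with no zero entry, let $N(\xi)$ be the number of sign changes in the list $\xi_w,\xi_0,\dots,\xi_n,-\xi_w$. Let $\mathcal N$ be the open set of vectors in which each zero entry has neighbors of strictly opposite signs, the list being continued antiperiodically. Then $N$ extends continuously to $\mathcal N$. We use three results from [13].

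* **(M1)** A nonzero solution of the variational equation, or a nonzero difference of two solutions, lies in $\mathcal N$ except at isolated times. The value of $N$ drops at those times and is otherwise constant.
* **(M2)** The multipliers of a periodic orbit satisfy $|\mu_1|\ge|\mu_2|>|\mu_3|\ge|\mu_4|>\cdots$. Nonzero solutions in the real generalized eigenspace of the $h$-th pair stay in $\mathcal N$, with $N=2h-1$. The last pair may be a single multiplier. The same holds at $X^*$, with eigenvalues ordered by real part.
* **(M3)** A compact $\omega$-limit set is an equilibrium, a periodic orbit, or a union of equilibria and connecting orbits. Its projection to the $(w,y)$-plane is injective.

By (M2), an orbit that is not slow is linearly unstable. For a slow orbit, let $\mathcal S$ be the two-dimensional space of variational solutions belonging to $\{\mu_1,\mu_2\}=\{1,\rho\}$. At each time, the map $\xi\mapsto(\xi_w,\dot\xi_w)=(\xi_w,-k\xi_n)$ is injective on $\mathcal S$. Hence the $w$-components of two independent elements of $\mathcal S$ have a nonvanishing Wronskian. Their zeros therefore interlace, and $\rho>0$. In particular, a slow orbit is hyperbolic exactly when $\rho\ne1$.

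**Lemma 2.** *On a slow orbit, each coordinate has exactly two critical points per minimal period. They occur in the cyclic order*
$$
\min w,\ \min z,\ \min x_1,\dots,\min x_n,\ \max w,\ \max z,\ \max x_1,\dots,\max x_n. \tag{8}
$$
*Moreover,*
$$
\|y-1\|_\infty\le C\oint|y-1| . \tag{9}
$$

*Proof.* Let $T$ be the minimal period. We have $\dot X\in\mathcal N$ and $N(\dot X)=1$. By (M3), $(w,\dot w)$ is a simple closed curve, and it is regular. Its tangent $(\dot w,\ddot w)$ is vertical only when $\dot w=0$, and it always turns clockwise there. By the theorem of turning tangents, $\dot w$ has exactly two zeros per period. An entry of $\dot X$ that passes through zero takes on the sign of its predecessor. So the single sign change advances one place at a time, which gives (8).

For $0<s<T$, the difference $X(\cdot+s)-X(\cdot)$ is periodic, so by (M1) it stays in $\mathcal N$. By continuity in $s$, it has $N=1$. Let $(t_1,t_2)$ be a maximal interval on which $z>\lambda$, where $\min z<\lambda<\max z$. The vector $X(t_2)-X(t_1)$ has zero $z$-entry and, by (5), negative $w$-entry. All its $x_j$-entries are therefore positive. By (4), the integrals of $y-1$ and of each $x_{j-1}-x_j$ over $(t_1,t_2)$ are positive, and hence so is that of $x_2-1$.

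Integrating over $\lambda$ gives $\oint u(x_2-1)>0$. Since $u=(1+D/\gamma_1)(1+D/\gamma_2)(x_2-1)$, this says that
$$
\oint\dot x_2^2\le\gamma_1\gamma_2\oint(x_2-1)^2 .
$$
The remaining stages multiply Fourier coefficients by factors whose moduli decrease with frequency. So the same inequality holds for $y$. With $e=y-1$, we get $\|e\|_\infty^2\le\oint|e\dot e|\le C\oint e^2\le C\|e\|_\infty\oint|e|$. ∎

Slowness does not depend on coordinates. So (8) also holds for the *reversed cascade*, whose stages $\tilde x_n,\dots,\tilde x_1$ are the periodic solutions of
$$
\dot{\tilde x}_j=\gamma_j(\tilde x_{j+1}-\tilde x_j),\qquad \tilde x_{n+1}=z,\qquad \tilde x_1=y .
$$

In the variables $p_w=\xi_w/k$, $p_0=\xi_0/(\eta z)$ and $p_j=\xi_j/\gamma_j$, the variational equation is
$$
\begin{aligned}
\dot p_w&=-\gamma_np_n,& \dot p_0&=kp_w-rp_0,\\
\dot p_1&=\eta zp_0-\gamma_1p_1,\qquad& \dot p_j&=\gamma_{j-1}p_{j-1}-\gamma_jp_j\quad(j\ge2),
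\end{aligned} \tag{10}
$$
where $r:=\eta z+k/z\ge2\sqrt{\eta k}$. The solution $\dot X$ becomes
$$
v=\Big(1-y,\ \frac{\dot z}{\eta z},\ x_0-x_1,\ \dots,\ x_{n-1}-x_n\Big).
$$
We use the $\ell^1$ norm on these vectors, and put $\Delta=\sum1/\gamma_j$.

**Lemma 3.** *Let $\eta k\ge1$. On a slow orbit of minimal period $T$, every $p\in\mathcal S$ satisfies $\|p(t_2)\|\le C(1+k)^4\|p(t_1)\|$ whenever $0\le t_2-t_1\le T$.*

**Lemma 4.** *If there is a periodic orbit of period $T$, then $k\ge1/\Delta$ and $T\ge\pi/k$. For fixed $\bar k$, all slow orbits with $k\le\bar k$ and $\eta\ge\Delta$ satisfy $|X|+|\dot X|\le C$ and $\eta z\ge1/C$, and have minimal period at most $C$.*

**Lemma 5.** *Every solution in $\mathcal C$ converges to $X^*$ or to a periodic orbit.*

### 2.2 The rectifier limit

As $\eta\to\infty$, system (4) turns into
$$
\dot w=k(1-y),\qquad z=\max(w,0),\qquad \dot x_j=\gamma_j(x_{j-1}-x_j). \tag{11}
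$$
The adjoint of its variational equation is
$$
\dot\psi=k\,\mathbf 1_{\{w>0\}}\,\psi_1,\qquad \dot\psi_j=\gamma_j(\psi_j-\psi_{j+1}),\qquad \psi_{n+1}=\psi. \tag{12}
$$
Differentiation shows that $\psi(1-y)+\sum\psi_j(x_j-x_{j-1})$, the pairing of an adjoint solution with the tangent vector, is constant in time.

**Proposition 1.** *Consider a $T$-periodic solution of (11) with $\min w<0$. Suppose that $w$ and the stages of both cascades are weakly monotone between one minimum and one maximum per period, in the order (8) with ties allowed. Then $w$ has two zeros per period, and every nonzero $T$-periodic solution of (12) has nonzero pairing with the tangent vector.*

*Proof.* All stages are positive. If $w$ or a stage were constant on an interval, the equations would force the solution to be the equilibrium. So these functions are strictly monotone between their extrema, and $w$ has two zeros per period.

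Shift time so that $w<0$ exactly on $(-\ell,\ell)$, modulo $T$. We call this the off phase, and $(\ell,T-\ell)$ the on phase. Let $t_-\in(-\ell,\ell)$ and $t_+\in(\ell,T-\ell)$ be the minimum and maximum points of $w$. Then $y<1$ on $(t_-,t_+)$ and $y>1$ on $(t_+-T,t_-)$.

The function $\mathbf 1_{\{w>0\}}$ is even. Hence
$$
\psi(t)=1-z(-t),\qquad\psi_j(t)=1-\tilde x_j(-t)
$$
is a solution of (12), which we call the reflected solution. Its pairing with the tangent vector is the constant
$$
B=\big(1-z(-t)\big)\big(1-y(t)\big)+\sum_{j=1}^n\big(1-\tilde x_j(-t)\big)\big(x_j-x_{j-1}\big)(t). \tag{13}
$$
We show that the reflected solution spans the periodic solutions, and that $B>0$.

**Step 1: the periodic solutions form a line.** For a nonzero periodic solution of (12), the function $\chi=\psi_1$ satisfies
$$
D\prod_j(1-D/\gamma_j)\,\chi=k\mathbf 1_{\{w>0\}}\chi .
$$
It is analytic and not identically zero on each closed phase, so it has a finite number $Z$ of zeros per period. Neither $\dot\chi$ nor $\dot\chi-\gamma_1\chi$ vanishes identically on the on phase. At least one of them, say $f$, does not vanish identically on the off phase either.

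By Rolle's theorem, $f$ has at least $Z+Z'$ zeros, where $Z'$ counts the multiple zeros of $\chi$. Applying a second factor to $f$ produces a sign change between any two consecutive zeros of $f$. The remaining factors cannot lower the number of sign changes. But $\mathbf 1_{\{w>0\}}\chi$ has at most $Z$ sign changes. So all zeros of $\chi$ are simple, and $f$ has exactly $Z$ zeros. For the reflected solution, $Z=2$ and we may take $f=\dot\chi$. Thus $\dot y$ vanishes only at the two extrema of $y$.

Periodicity of $\psi$ shows that $\chi$ has zero integral over the on phase. Since $\oint\psi y=\oint\chi z$, we also have
$$
0=\oint\frac{d}{dt}(\psi w)=k\oint\big(\chi z+\psi-\psi y\big)=k\oint\psi=k\oint\chi .
$$
So $\chi$ has a zero inside each phase. Suppose that the space of periodic solutions had dimension at least two. Because zeros are simple, $Z$ is locally constant, so $Z=2$ for all nonzero elements. But one of them vanishes at $\ell$ and thus has three zeros, a contradiction.

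**Step 2: consequences of the ordering.** Let $\tau_j\in[t_-,t_+]$ be the minimum point of $x_j$, and let $s_+\in(t_+-T,t_-)$ be the maximum point of $y$. The first stage of either cascade decreases throughout the off phase. In particular, $\ell\le\tau_1\le\dots\le\tau_n$. A stage lies above its input while it decreases, and below it while it increases. So (8) gives the following facts, with signs understood weakly.

* **(a)** On $[s_+,\ell]$, we have $x_j\ge x_{j-1}$ and $\tilde x_j\le y$ for all $j$.
* **(b)** On $[t_-,t_+]$, the difference $x_j-x_{j-1}$ has the sign of $\tau_j-t$.
* **(c)** On $[t_+-T,s_+]$, the list $z,\tilde x_n,\dots,\tilde x_1$ first increases and then decreases. Hence $\tilde x_j\ge\min(z,y)$.

Suppose from now on that $B\le0$. Put $d(t)=w(t)-w(-t)$, so that
$$
d(0)=d(\ell)=d(T/2)=0,\qquad \dot d(t)=k\big(2-y(t)-y(-t)\big).
$$

**Step 3: the off phase.** Let $0<t\le\ell$. If $-t\ge s_+$, then (13) and (a) give
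$$
0\ge B=1-\sum_j\tilde x_j(-t)(x_j-x_{j-1})(t)\ge1-y(t)y(-t).
$$
Since $y(t)\neq y(-t)$, the arithmetic–geometric mean inequality gives $\dot d(t)<0$.

If instead $-t<s_+$ and $t<\ell$, then $y(-t)>y(-\ell)$. Also $y(t)\ge y(\ell)$, because $y(\ell)$ is the minimum of $y$ on $[-\ell,\ell]$. So in this case $\dot d(t)<\dot d(\ell)$.

Since $d(0)=d(\ell)$, the derivative $\dot d$ cannot be negative on all of $(0,\ell)$. Therefore $\dot d(\ell)>0$. The first case then cannot apply to $t=\ell$, so $s_+>-\ell$.

**Step 4: the on phase.** By Step 3, $d$ has a positive local maximum at some $\hat t\in(\ell,T/2)$. There,
$$
z(\hat t)>z(-\hat t),\qquad y(\hat t)+y(-\hat t)=2,\qquad \dot y(\hat t)\ge\dot y(-\hat t).
$$
In the on phase, $y-1$ vanishes only at $t_+$. Hence $\hat t<t_+<T-\hat t$, and $\delta:=1-y(\hat t)=y(-\hat t)-1$ is positive. Since $t_+-T<-\hat t<-\ell<s_+$, we have $\dot y(-\hat t)>0$. So $\dot y(\hat t)>0$, and $\hat t>\tau_n$.

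*Case 1: $z(-\hat t)>1$.* Put $\beta=z(-\hat t)-1>0$. Evaluating (13) at $\hat t$ and using (b) and (c), we get
$$
B\ge-\beta\delta+\min(\beta,\delta)\big(z(\hat t)-y(\hat t)\big)>-\beta\delta+\min(\beta,\delta)(\beta+\delta)>0 .
$$

*Case 2: $z(-\hat t)\le1$.* The first term of (13) is then positive for $\ell\le t<\hat t$, and in particular at every $\tau_j$. On $[t_+-T,\ell]$, each $\tilde x_j$ starts at a value at least $1$, rises to its maximum, and falls below $1$. Let $-\sigma_j$ be the time at which it falls through $1$. Then $1-\tilde x_j(-t)$ has the sign of $\sigma_j-t$ on $[-\ell,T-t_+]$.

A decreasing stage lies above its input, so $\sigma_1\le\dots\le\sigma_n$. Moreover, $\sigma_1=-t_-<\ell\le\tau_1$. Let $j$ be the largest index with $\sigma_j\le\tau_j$, and evaluate (13) at $t=\tau_j$. For $i\le j$, both $\sigma_i$ and $\tau_i$ are at most $t$. For $i>j$, we have $\sigma_i>\tau_i\ge t$. By (b), every term of the sum is nonnegative, so $B>0$.

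Both cases contradict $B\le0$. ∎

### 2.3 Hyperbolicity at bounded gain

**Proposition 2.** *For every $\bar k$ there is $\bar\eta$ such that $\rho\ne1$ for all slow orbits with $k\le\bar k$ and $\eta\ge\bar\eta$.*

*Proof.* Suppose that $\rho=1$ along a sequence of slow orbits with $\eta\to\infty$ and $k\le\bar k$. We suppress the index and pass to subsequences freely. For the pairing $\langle\Psi,p\rangle=\psi p_w-\theta p_0-\sum\psi_jp_j$, the adjoint of (10) is
$$
\dot\psi=k\theta,\qquad\dot\theta=r\theta-\eta z\chi,\qquad\dot\psi_j=\gamma_j(\psi_j-\psi_{j+1}), \tag{14}
$$
where $\chi=\psi_1$ and $\psi_{n+1}=\psi$. The monodromy map has the eigenvalue $\rho=1$ on the quotient by the tangent direction. So (14) has a nonzero periodic solution with $\langle\Psi,v\rangle=0$. We normalize it by $\|\psi\|_\infty=1$.

**Passing to the limit.** We have
$$
\theta(t)=\int_t^\infty\eta z(s)\,e^{-\int_t^sr}\,\chi(s)\,ds .
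$$
Let $\vartheta$ be the same integral with $\chi$ replaced by $1$. It is an average of $\eta z/r=\eta z^2/(\eta z^2+k)$, so $1/(C\eta)\le\vartheta\le1$ by Lemma 4. All components of $\Psi$ are thus bounded by $1$, and $\psi$ and the $\psi_j$ are uniformly Lipschitz. The range $s\ge t+\varepsilon$ carries weight at most $e^{-2\varepsilon\sqrt{\eta k}}=o(\vartheta)$. Hence
$$
\theta=\vartheta\,(\chi+o(1))\quad\text{uniformly.} \tag{15}
$$

By Lemma 4, we may assume that $k$ and $T$ have positive finite limits, and that $X$, $\psi$ and the $\psi_j$ converge uniformly on compact time intervals. Since $z>\max(w,0)$ and $z(z-w)=(k-\dot z)/\eta\to0$, the limit solves (11). It inherits the order (8) for both cascades, with ties allowed.

Where the limit of $w$ is positive, $\vartheta\to1$ and $v_0\to0$. Where it is negative, $\eta z$ stays bounded, so $\vartheta\to0$. If the limit has $\min w<0$, we therefore obtain a nonzero periodic solution of (12) whose pairing with the tangent vector is zero. This contradicts Proposition 1.

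**The linear case.** So the limit has $w\ge0$. Put $a=\|u\|_\infty$ and let $a\to a_0$. Then $(X-X^*)/a$ converges to a nonzero periodic solution of $\dot u=-kP(D)u$ that obeys (8) with ties allowed. This is clear if $a_0>0$. If $a_0=0$, it follows from (5) and the bound $\|\dot z\|_\infty\le\|\dot w\|_\infty\le ka$, which comes from (18) in the appendix.

The function $|P(i\omega)|/\omega$ is strictly decreasing, so this solution is a sinusoid. By (8), its frequency is $\lim2\pi/T$ and the total phase lag of the plant is at most $\pi$. The equation forces this lag to equal $\pi/2$ modulo $2\pi$. After a shift of time, we therefore have
$$
k\to k_0,\qquad 2\pi/T\to\omega_0,\qquad u/a\to\cos\omega_0t,\qquad 0\le a_0\le1 .
$$

The limit of $\chi$ solves the adjoint linear equation, so it is $\operatorname{Re}(\hat\chi e^{i\omega_0t})$ with $\hat\chi\neq0$. Averaging $\langle\Psi,v\rangle/a=0$ over a period gives $\operatorname{Re}(\hat\chi\bar\Lambda)=0$ in the limit. Up to a nonzero factor, then,
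$$
\chi\to\operatorname{Im}\Lambda\,\cos\omega_0t+\operatorname{Re}\Lambda\,\sin\omega_0t . \tag{16}
$$

Now write $X-X^*$ in the variables of (10). It satisfies all those equations except the one for $p_0$, where the residual is $-u(\dot z+ku)/(\eta z^2)$. Pairing with $\Psi$ and integrating gives the exact identity
$$
\oint\theta\,\frac{u(\dot z+ku)}{z^2}\,dt=0. \tag{17}
$$
We show that (16) and (17) are incompatible.

*Case 1: $0<a_0<1$.* Let $f(z)=(1-1/z)^2$ and $g(z)=\ln z+1/z$. The integrand in (17) is $\theta\,[kf(z)+Dg(z)]$, and $\vartheta\to1$ uniformly. Let $f_1$ and $g_1$ be the coefficients of $\cos\omega_0t$ in $f(z)$ and $g(z)$, for $z=1+a_0\cos\omega_0t$. The limit of (17) is
$$
k_0\operatorname{Im}\Lambda\,f_1-\omega_0\operatorname{Re}\Lambda\,g_1=0 .
$$
Integration by parts shows that $g_1$ is a positive multiple of $\oint g'(z)\sin^2\omega_0t$, and similarly for $f_1$. We have $g'(1+u)+g'(1-u)<0$ for $0<|u|<1$, and $(f-2g)'=-2u^2/z^3$. So $f_1<2g_1<0$. By (7), the left side above is negative, a contradiction.

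*Case 2: $a_0=1$.* Let $t_*=\pi/\omega_0$. There the limits of $z$ and $\dot w$ vanish, but the limit of $\chi$ does not. In (18), the decay factor over $[t-\varepsilon,t]$ is
$$
\frac{z(t)}{z(t-\varepsilon)}\,e^{-\int_{t-\varepsilon}^t r}\le C\eta\,e^{-2\varepsilon\sqrt{\eta k}}\to0 .
$$
Therefore $|\dot z(t)|\le\sup_{[t-\varepsilon,t]}|\dot w|+o(1)$. On a small fixed neighborhood $U$ of $t_*$ we thus eventually have $u\le-1/2$ and $|\dot z|\le k/4$, so that $u(\dot z+ku)\ge k/8$. By (15), $\theta/\vartheta$ has one sign on $U$ and stays away from zero. Fatou's lemma gives $\int_U\vartheta/z^2\to\infty$. The integrand of (17) is bounded outside $U$, a contradiction.

*Case 3: $a_0=0$.* Let the subscripts $\mathrm e$ and $\mathrm o$ denote the parts of a periodic function made of its even and odd harmonics. Equations (4), (5) and (14) give
$$
L_\eta(D)u=\frac1\eta D\,\frac{u(\dot u+ku)}{z},\qquad
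L_\eta(-D)\psi=\frac k\eta\Big[\dot\theta\Big(1-\frac1z\Big)-k\theta\Big(1-\frac1{z^2}\Big)\Big].
$$
By (14) and (15), $\dot\theta=o(\eta)$, so the last right side is $o(a)$. For even $m$ we have $|L_\eta(2\pi im/T)|\ge(1+|m|)/C$. For large $|m|$ this follows from the imaginary part, and for the other $m$ from $L(im\omega_0)\ne0$. Hence $\|u_{\mathrm e}\|_2=O(a^2/\eta)$ and $\|\theta_{\mathrm e}\|_2=o(a)$. It follows that
$$
\oint\theta\,(ku^2+u\dot u)=\oint\theta_{\mathrm e}(ku^2+u\dot u)+\oint(2k\theta_{\mathrm o}-\dot\theta_{\mathrm o})\,u_{\mathrm o}u_{\mathrm e}=o(a^3).
$$
Insert $z^{-2}=1-2u+O(a^2)$ into (17), divide by $a^3$, and use (16). The limit is $3k_0\operatorname{Im}\Lambda=\omega_0\operatorname{Re}\Lambda$, which contradicts (7). ∎

### 2.4 Hyperbolicity at large gain

**Proposition 3.** *There is $K$ such that $\rho<1$ for all slow orbits with $k\ge K$ and $\eta\ge K$.*

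*Proof.* Take any sequence of slow orbits with $\eta,k\to\infty$. It suffices to find a subsequence on which $\rho\to0$. We will show that the actuator is almost off for a long time, and that the resulting contraction outweighs the bound of Lemma 3.

Put $e=y-1$, $E=\|e\|_\infty$, $\delta=1-\min y$ and $M=\max z$. Let $I$ be the interval from a minimum of $w$ to the next maximum $t_+$. On $I$ we have $-\delta\le e\le0$, and $z$ first falls and then rises. Since $e$ has mean zero, (9) gives $\int_I|e|\ge E/C$. We use two further facts.

* **(A)** If $z\ge\kappa>0$ on an interval $J$, then
$$\Big|\int_Je\Big|\le\Big(\frac1k+\frac1{\eta\kappa^2}\Big)\operatorname{osc}_Jz+\frac E{\sqrt{\eta k}} .$$
Indeed, $-e$ is the derivative of $w/k=z/k-1/(\eta z)+v_0/k$, and (10) gives $|v_0|\le kE/(2\sqrt{\eta k})$.
* **(B)** For each $\varepsilon>0$ there is $C_\varepsilon$ such that any subinterval of $I$ on which $|u|\ge C_\varepsilon\delta$ is shorter than $\varepsilon$. To see this, integrate $u=\prod(1+D/\gamma_j)e$ against a nonnegative bump function of width $\varepsilon$.

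**Step 1: $\delta$ does not tend to zero.** Suppose that it does. Split $I$ into at most five intervals, on each of which either $|u|\ge C_\varepsilon\delta$ or $|u|\le C_\varepsilon\delta$. Apply (B) to the first kind and (A) to the second. Since $\delta\le E$, this gives $\int_I|e|\le3\varepsilon E+o(E)$, which is impossible for small $\varepsilon$. So we may assume that $E\ge\delta\ge\delta_0$ for a fixed $\delta_0\in(0,1)$.

**Step 2: $k\le CE^3$.** The impulse response of $P$ is positive on $[1,2]$, and $y\le1+E$. So the integral of $z$ over any unit interval is at most $CE$. Since $\frac d{dt}z^2\le2kz$, we obtain
$$
M^2\le C(E^2+kE).
$$
This proves the claim if $M\ge k/2$. Assume therefore that $M<k/2$.

Let $s_0\in I$ be the minimum point of $y$. On $[s_0,t_+]$ all coordinates increase. Hence $\ddot y\le\gamma_n\dot x_{n-1}\le\gamma_n\gamma_{n-1}z$ there, and (5) gives
$$
F(s):=\int_s^{t_+}(1-y)=\frac{w(t_+)-w(s)}k\le\frac Mk+\frac1{\eta z(s)} .
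$$
Let $s_1$ be the first time in $[s_0,t_+]$ with $F\le1$. Either $s_1=s_0$ or $z(s_1)\le2/\eta$. In both cases $\dot y(s_1)=o(1)$ and $y(s_1)\le1-\delta_0+o(1)$.

Let $s_2\in(s_1,t_+)$ be the time at which $y=1-\delta_0/2$. On $[s_1,s_2]$ we have $s_2-s\le2F(s)/\delta_0\le2/\delta_0$. Taylor's formula gives
$$
\frac{\delta_0}2-o(1)\le\int_{s_1}^{s_2}(s_2-s)\,\ddot y\,ds\le C\int_{s_1}^{s_2}Fz\,ds\le C\Big(\frac{ME}k+\frac1\eta\Big).
$$
So $k\le CME\le C(E^2+k^{1/2}E^{3/2})$, which proves the claim. In particular, $E\to\infty$ and $M\le CE^2$.

**Step 3: a long quiet interval.** Fix a small $\kappa\in(0,1/4)$, and let $C_1$ be the constant in (B) for $\varepsilon=1$. The part of $I$ where $z\ge1+C_1$ has length at most $2$. By (A), the part where $\kappa\le z\le1+C_1$ contributes $o(E)$ to $\int_I|e|$. Since $|e|\le1$ on $I$, the subinterval where $z\le\kappa$ has length at least $E/C$.

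At the start of this subinterval, the $x_j$ and $|v_0|$ are at most $CE^4$. These initial values decay exponentially, and $r\ge k/\kappa$ throughout the subinterval. On its second half $[t',t'']$ we therefore eventually have
$$
v_w\ge\tfrac12,\qquad |v_j|\le2\kappa\quad(0\le j\le n).
$$

**Step 4: contraction.** Choose a nonzero $p\in\mathcal S$ with $p_w(t')=0$. On $[t',t'']$ put $\lambda=p_w/v_w$ and $q=p-\lambda v$, so that $q_w=0$. Each $q_j$ satisfies its equation in (10) with the added term $\gamma_nq_nv_j/v_w$. If $\kappa$ is small enough, depending only on the poles, then $\sum_{j=0}^n2^{-j}|q_j|$ decays at a fixed exponential rate. Thus $\|q(t'')\|\le C\exp(-E/C)\|p(t')\|$.

The element $p-\lambda(t'')v$ of $\mathcal S$ equals $q(t'')$ at time $t''$. At time $t'+T$ it equals $\rho\,p(t')+\beta v(t')$ for some $\beta$, and its $w$-entry bounds $|\beta|$. Lemma 3 now gives
$$
\rho\le Ck^4\exp(-E/C)\le CE^{12}\exp(-E/C)\to0 .\qquad∎
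$$

### 2.5 Proof of Theorem 1

Take $K$ from Proposition 3, and apply Proposition 2 with $\bar k=K$. This gives $\eta_0\ge\Delta$ such that, for $\eta\ge\eta_0$, Lemma 1 applies and every slow orbit is hyperbolic, whatever the gain. Fix such an $\eta$, and let $\nu(k)$ be the number of slow orbits.

**Counting.** Consider slow orbits with gains $k_i\to k$. By Lemma 4, a subsequence converges in $\{z>0\}$, and its minimal periods converge to some $T>0$. There are two possibilities.

* The limit is nonconstant. It is then a slow orbit, and its minimal period is $T$ by (8). Being hyperbolic, it continues uniquely to nearby gains, and the continued orbits are slow.
* The limit is $X^*$. One of the two leading eigenvalues at $X^*$ is then on the imaginary axis, so $k=k_H$. The normalized tangent solutions converge to a sinusoid of frequency $\omega_H$, so $T=2\pi/\omega_H$ by (8).

It follows that $\nu$ is finite and locally constant for $k\ne k_H$. By Lemma 4, $\nu=0$ for small $k$, and hence on $(0,k_H)$. A slow orbit at $k_H$ would persist to smaller gains, so $\nu(k_H)=0$ as well.

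By the Hopf theorem for analytic systems [14], the small periodic orbits with gain near $k_H$ and period near $2\pi/\omega_H$ form a single family. It is indexed by an amplitude $a>0$, and its gain $k(a)$ is analytic at $a=0$. These orbits are slow, so $k(a)>k_H$. By analyticity, $k(a)$ is strictly increasing for small $a>0$. Since $\nu(k_H)=0$, there are no other slow orbits at gains near $k_H$. Thus $\nu=1$ just above $k_H$, and hence for all $k>k_H$. Call this orbit $\Gamma$.

**Convergence.** A linearly unstable equilibrium or periodic orbit has a neighborhood in which the points that stay forever lie on a center-stable manifold of positive codimension. The space of compact sets is separable in the Hausdorff metric. So there are countably many such neighborhoods with the property that each linearly unstable orbit lies in one of them. Taking preimages under the flow at integer times, we see that the initial states attracted to linearly unstable orbits form a null set.

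For $k\le k_H$, all periodic orbits are linearly unstable, and Lemma 5 gives part 2. For $k>k_H$, the equilibrium and all periodic orbits other than $\Gamma$ are linearly unstable. By Lemma 5, almost every solution in $\mathcal C$ converges to $\Gamma$. So $\Gamma$ lies in $\mathcal C$ and is not linearly unstable. Being hyperbolic, it is exponentially orbitally stable, and its basin is open. ∎

## 3 The complete phase portrait in $\mathbb R^4$

For $n=2$, system (1) includes the gene expression model of [1]. Here $k_0=\gamma_1+\gamma_2$, in agreement with the threshold found in [2] for equal rates.

**Theorem 2.** *Assume (2) with $n=2$, and let $\eta\ge\max(\eta_0,\gamma_1)$. If $k>k_H$, then $\Gamma$ is the only periodic orbit in $\mathcal C$. It attracts every solution in $\mathcal C$ outside the two-dimensional stable manifold of the equilibrium. If $k\le k_H$, every solution in $\mathcal C$ converges to the equilibrium.*

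*Proof.* For $n=2$, the proof of Lemma 1 shows that only one pair of roots ever crosses the imaginary axis. So for $k>k_H$ the equilibrium is hyperbolic, with two stable directions. By Theorem 1 and Lemma 5, it remains to show that every periodic orbit is slow.

An orbit that is not slow has $|\mu_1|,|\mu_2|>1$ and $\{\mu_3,\mu_4\}=\{1,\mu\}$, with $\mu$ real. By Liouville's formula,
$$
|\mu|<\exp\Big(-\oint(r+\gamma_1+\gamma_2)\Big).
$$
Let $p$ be a Floquet solution of (10) for $\mu$. Then $q(t)=p(t)\exp\int_0^t(r+\gamma_1+\gamma_2)$ tends to zero, and
$$
\begin{aligned}
\dot q_w&=(r+\gamma_1+\gamma_2)q_w-\gamma_2q_2,\qquad&\dot q_0&=(\gamma_1+\gamma_2)q_0+kq_w,\\
\dot q_1&=(r+\gamma_2)q_1+\eta zq_0,&\dot q_2&=(r+\gamma_1)q_2+\gamma_1q_1 .
\end{aligned}
$$
Integrating backward from $+\infty$ gives, in the supremum norm on $[0,\infty)$,
$$
\|q_w\|\le\frac{\gamma_2\|q_2\|}{2\sqrt{\eta k}},\qquad\|q_2\|\le\frac{\gamma_1\|q_1\|}{2\sqrt{\eta k}},\qquad\|q_1\|\le\|q_0\|,\qquad\|q_0\|\le\frac{k\|q_w\|}{\gamma_1+\gamma_2}.
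$$
Since $q\neq0$, this forces $4\eta(\gamma_1+\gamma_2)\le\gamma_1\gamma_2$, which contradicts $\eta\ge\gamma_1$. ∎

## 4 An example without fast annihilation

The dichotomy of Theorem 2 fails if the assumption on $\eta$ is dropped.

**Proposition 4.** *Assume (2) with $n=2$ and $\gamma_1\ne\gamma_2$. For every sufficiently large $k$, there is an interval of values of $\eta$ for which the equilibrium is exponentially stable and a slow periodic orbit exists.*

*Proof.* Rescale time so that $\gamma_1\gamma_2=1$. Then $\omega_0=1$ and $k_0=\sigma:=\gamma_1+\gamma_2>2$. After multiplication by $\eta$, equation (6) is symmetric in $\eta$ and $k$. So for large $k$, Lemma 1 gives a Hopf point $\eta_H(k)\to\sigma$, and the equilibrium is exponentially stable for $\eta<\eta_H$. We show that the bifurcating orbits, which are slow, lie on this side.

By (4) and (5), the function $U=\ln z$ satisfies
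$$
k^{-1}\big(D^2U+\eta De^U\big)+D(1-e^{-U})+\eta P(D)(e^U-1)=0 .
$$
Expand the Hopf family as
$$
U=2a\cos\omega t+a^2\big(U_0+2\operatorname{Re}(U_2e^{2i\omega t})\big)+O(a^3),
$$
with $\omega=\omega_H+\omega_2a^2+O(a^4)$ and $\eta=\eta_H+\eta_2a^2+O(a^4)$. The coefficients solve linear equations that depend continuously on $1/k$ and are nonsingular at $1/k=0$. It is therefore enough to compute them at $1/k=0$. There the equation reads
$$
(D+\eta P)\big(U+U^3/6\big)+(\eta P-D)\,U^2/2=O(U^4).
$$
At order $a^2$, we get $U_0=-1$ and $U_2=(5\sigma+6i)/(6\sigma+12i)$. Since $\Lambda=2+2i/\sigma$ and $P(i)=-i/\sigma$, the first harmonic at order $a^3$ gives
$$
i\omega_2\Big(2+\frac{2i}\sigma\Big)-\frac{i\eta_2}\sigma-2i(U_0+U_2)=0 .
$$
The real and imaginary parts yield
$$
\omega_2=-\frac{2\sigma^2}{3(\sigma^2+4)},\qquad\eta_2=\frac{\sigma(4-\sigma^2)}{\sigma^2+4}<0 .\qquad∎
$$

## 5 Conclusions

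For cascade plants with fast annihilation, the oscillation that replaces an unstable equilibrium is determined by the parameters. Almost all initial states lead to the same waveform, up to a shift of time. As the gain increases from $k_H$ to infinity, this cycle undergoes no bifurcation, and no competing stable cycle appears.

Three questions remain open. First, $\eta_0$ comes from compactness arguments, so our theorems do not certify a particular numerical example, such as the one in [6]. Second, for $n\ge3$ we have not excluded additional unstable periodic orbits. Third, Proposition 4 concerns a stable equilibrium. We do not know whether an unstable equilibrium is accompanied by a unique slow orbit at every annihilation rate.

## Appendix: Technical results

**Proof of Lemma 1.** Write (6) as $s(1+s/\sigma)+\kappa P(s)=0$, where $\sigma=\eta+k$ and $\kappa=\eta k/\sigma$. For fixed $\sigma$, all roots have negative real part when $\kappa>0$ is small. A root $i\omega$ with $\omega>0$ requires
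$$
\frac\pi2+\arctan\frac\omega\sigma+\sum_j\arctan\frac\omega{\gamma_j}\in\{\pi,3\pi,\dots\},
$$
and the corresponding value of $\kappa$ increases with $\omega$. For $n=2$, only the value $\pi$ is attained. Every such root is simple and moves to the right as $\kappa$ increases, because
$$
\frac{d\ln\kappa}{ds}=\frac1s+\frac1{s+\sigma}+\sum_j\frac1{s+\gamma_j}
$$
has positive real part on the imaginary axis.

The first crossing occurs at a value $\kappa_H(1/\sigma)$, where $\kappa_H$ is smooth near $0$ and $\kappa_H(0)=k_0$. For large $\eta$, the difference $\kappa-\kappa_H(1/\sigma)$ is negative for small $k$ and positive for large $k$, and it can vanish only near $k_0$. There the implicit function theorem gives a unique zero $k_H(\eta)$, which tends to $k_0$. At this zero, $ds/dk$ tends to $i\omega_0/(k_0\Lambda)$, whose real part is positive. ∎

**Proof of Lemma 3.** By interlacing, $p_w$ has at most three zeros in $(t_1,t_2)$. So it suffices to bound the growth by a factor $C(1+k)$ on an interval $[t_1,t_2]$ where, say, $p_w\ge0$.

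Split $(p_0,\dots,p_n)$ into the free response $q$ and the response $f\ge0$ to the input $kp_w$. Since $\eta z\le r$, the sum $\sum|q_j|$ decreases at rate at least $\gamma_n|q_n|$. Hence $\int\gamma_n|q_n|\le\sum|q_j(t_1)|$, and so $0\le p_w\le\|p(t_1)\|$.

Since $r\ge2$, we have $f_0\le k\|p(t_1)\|$. The sums $S_j=f_0+\dots+f_j$ satisfy $\dot S_j\le kp_w-\gamma_j(S_j-S_{j-1})$. By induction, $S_n\le k(1+\Delta)\|p(t_1)\|$. ∎

**Proof of Lemma 4.** We use a Popov-type argument with $W=w-k\sum(x_j-1)/\gamma_j$, a variant of the auxiliary function in [6]. We have $\dot W=-ku$, so $\oint uW=0$. By (5), $\oint uw\ge\oint u^2$. Also $\sum(x_j-1)/\gamma_j=R(D)u$, where $R(s)=(1-P(s))/s$ satisfies $|R(i\omega)|\le\min(\Delta,2/|\omega|)$. Parseval's identity gives $1\le k\min(\Delta,T/\pi)$, which is the first claim.

Now let $k\le\bar k$ and $\eta\ge\Delta$. The impulse response of $P$ is a probability density with mean $\Delta$, and $\dot z\le k$. Hence $y\ge z-k\Delta$. At the maximum of $w$ we have $y=1$, so $w\le1+k\Delta$. At the maximum of $z$, (5) gives $z=w+k/(\eta z)\le C$. Thus $z$, the $x_j$ and $\dot w$ are bounded. Next,
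$$
\ddot z=\eta z\dot w-\eta(2z-w)\dot z,\qquad 2z-w>z>0, \tag{18}
$$
which gives $\|\dot z\|_\infty\le\|\dot w\|_\infty$. At the minimum of $W$ we have $z=1$, so $w$ is bounded there by (5). Hence $W$ and $w$ are bounded below. At the minimum of $z$, we get $k/(\eta z)=z-w\le C$.

It remains to bound $T$. By Lemma 2,
$$
\oint\|v\|=2\Big(\frac{\operatorname{osc}w}k+\frac{\operatorname{osc}\ln z}\eta+\sum_j\frac{\operatorname{osc}x_j}{\gamma_j}\Big).
$$
We have $|x_j-1|\le\|v\|$ for $0\le j\le n$. Together with (5) and $\eta z\ge1/C$, this bounds the right side by $C\max\|v\|$. Lemma 3 gives $\min\|v\|\ge\max\|v\|/C$. Therefore $T\le C$. ∎

**Proof of Lemma 5.** This belongs to the theory of [13], and we include the argument for completeness. By boundedness and (M3), we need only exclude an orbit homoclinic to $X^*$ inside an $\omega$-limit set.

On such an orbit, as $t\to\pm\infty$, the direction of $X-X^*$ approaches the sum of the generalized eigenspaces with some real part $\lambda_\pm$, where $\lambda_+\le0\le\lambda_-$ [15, Chapter X]. Since $N(X-X^*)$ cannot increase, (M2) forces both real parts to come from the same pair of eigenvalues. Equation (6) has no nonnegative real root, so this pair is purely imaginary.

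The projection of the orbit to the $(w,y)$-plane therefore spirals out from the projection of $X^*$, and later spirals back with the same sense of rotation. Take a small outward turn, and close it with a segment of the line $y=1$. This gives a Jordan curve around the projection of $X^*$. The orbit can cross the segment only outward, and by (M3) it cannot cross the turn. So it cannot return, a contradiction. ∎
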